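# Sharp solution counts and the limits of closed-form solvability for the dual algebraic equation of St Venant–Kirchhoff elasticity

Claude

*Autonomous unpublished manuscript*

Gao's pure complementary energy principle leads to an algebraic equation for the second Piola–Kirchhoff stress. We determine how far its one-dimensional solution by a cubic extends to St Venant–Kirchhoff materials of arbitrary anisotropy, when the first Piola–Kirchhoff stress is invertible. It is proved that the equation has at most 15 isolated solutions in two dimensions and at most 129 in three. Both bounds are attained, with all solutions real, by an explicit, weakly anisotropic cubic crystal on an open set of loads. The isotropic bound 27 therefore does not survive anisotropy. In dimension \(n\) the largest number of isolated real solutions is \(3^{\Theta(n^2)}\). The materials with a closed-form solution are then classified. For \(n\ge2\) and a stress-free reference configuration, the positive definite solution can be expressed by radicals in the load if and only if \(n\le4\) and the material is isotropic with zero Poisson ratio. For a general three-dimensional material the Galois group is the symmetric group on 129 letters.

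**Keywords:** complementary energy; dual algebraic equation; finite deformation theory; anisotropy; analytic solution; Galois group.

## 1. Introduction

The subject of this paper is the tensor equation
\[
T\,(ST+C_0)\,T=B,\qquad B=\tfrac12\tau^{T}\tau . \tag{1}
\]
Here \(\tau\) is a given invertible first Piola–Kirchhoff stress, \(S\) is the compliance of a St Venant–Kirchhoff material, and \(C_0\) is the stress-free value of the strain \(\frac12F^TF\). The unknown is the symmetric second Piola–Kirchhoff stress \(T\). This is the dual Euler–Lagrange equation (94) of Gao (1998) for a quadratic stored energy. Whenever \(\tau\) is statically admissible and \(\tau T^{-1}\) is a gradient, his analytic solution theorem produces an equilibrium. In one dimension (1) is a cubic, so it has at most three solutions and Cardano's formula gives all of them.

Earlier work in three dimensions concerns isotropic materials. Ogden (1977) described four branches of the inverse of the relation between \(F\) and \(\tau\). Gao & Hajilarov (2015) diagonalized (1) into three coupled cubics. They found one positive definite solution and, for small loads, eight negative definite ones. The survey of Gao, Ruan & Latorre (2014) states the corresponding bound of 27 solutions for the tensor equation. Diagonalization is possible because, for an isotropic material, \(T\) commutes with \(B\). It is not available for a crystal. To our knowledge, neither the anisotropic count nor the existence of an analogue of Cardano's formula has been settled.

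We answer both questions. The sharp counts in dimensions one, two and three are
\[
3,\qquad 15,\qquad 129 .
\]
A formula in radicals exists for \(n\ge2\) exactly when \(n\le4\) and \(ST=kC_0TC_0\) for a constant \(k\). This classification covers every material, and its obstruction applies to the positive definite solution, which is the one associated with the global minimizer.

The method is to perturb a problem whose solutions fill manifolds of matrices with prescribed eigenvalues. Perturbation from a critical manifold is classical; Chillingworth, Marsden & Wan (1982) applied it to the rotation group in the traction problem. Critical points of linear functions on isospectral manifolds are counted by Lai, Lim & Ye (2025) and Friedman & Hoşten (2025), whereas we need quadratic functions. One of our estimates is the eigenvector bound of Cartwright & Sturmfels (2013), for which we include a short proof. The identification of Galois groups with monodromy groups, and the use of double transitivity with a transposition, follow Harris (1979). We make no use of the triality theorems, to some versions of which counterexamples are known (Voisei & Zălinescu 2012).

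Section 2 fixes the framework. Section 3 proves the upper bounds and Section 4 constructs the real solutions. Section 5 treats closed-form solvability. Section 6 applies the results to the traction problem, and Section 7 lists what remains open.

## 2. Dual algebraic problem and framework

Let Sym be the space of complex symmetric \(n\times n\) matrices, with the bilinear form \(\langle X,Y\rangle=\operatorname{tr}XY\). The product \(v\cdot w\) is also bilinear. We write \([X,Y]=XY-YX\), and \(\operatorname{diag}X\) for the diagonal part of \(X\). *General* means outside a proper algebraic subset.

**Definition 1** A *material* is a pair \((S,C_0)\), where \(S:\mathrm{Sym}\to\mathrm{Sym}\) is linear and self-adjoint and \(C_0\in\mathrm{Sym}\). It is *elastic* if \(S\) and \(C_0\) are real and positive definite. Its stored energy is then
\[
W(F)=\tfrac12\langle E,S^{-1}E\rangle,\qquad E=\tfrac12F^TF-C_0 .
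\]

The reference configuration is stress-free when \(C_0=\frac12I\). In that case the material is isotropic with zero Poisson ratio exactly when \(S\) is a multiple of the identity.

**Problem 1** For a material and an invertible \(B\in\mathrm{Sym}\), find all \(T\in\mathrm{Sym}\) with
\[
\Phi(T):=T(ST+C_0)T=B .
\]

Every solution is invertible. The solutions are the critical points of
\[
\Pi(T)=\tfrac12\langle T,ST\rangle+\langle C_0,T\rangle+\langle B,T^{-1}\rangle , \tag{2}
\]
which is, up to sign, the density of the pure complementary energy. A solution is *simple* if \(D\Phi(T)\) is invertible, that is, if it is a non-degenerate critical point of \(\Pi\).

Suppose that the data are real and that \(S\) and \(B\) are positive definite. On the positive definite cone, \(\Pi\) has a positive definite Hessian and tends to \(+\infty\) at the boundary and at infinity. There is therefore exactly one positive definite solution \(T_+\), and it is simple.

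For an invertible matrix \(M\), the substitution \(T=MT'M^T\) gives an equivalent problem with
\[
S'T'=M^TS(MT'M^T)M,\qquad C_0'=M^TC_0M,\qquad B'=M^{-1}BM^{-T}.
\]
We call this a *congruence*. Real congruences preserve elastic materials.

Let \(N_n\) be the degree of the dominant polynomial map \((S,C_0,T)\mapsto(S,C_0,\Phi(T))\). For general data there are exactly \(N_n\) solutions, all simple. Isolated zeros of a square holomorphic system persist under perturbation, so no data have more than \(N_n\) isolated solutions.

We use Bézout's theorem in the following form: a square polynomial system has at most as many isolated solutions as the product of its degrees.

A submanifold \(Z\) of critical points of a function \(f\) is a *non-degenerate critical manifold* if the kernel of the Hessian of \(f\) at each point of \(Z\) is the tangent space of \(Z\). The following lemma is the usual Lyapunov–Schmidt reduction.

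**Lemma 1** *Let \(f,g\) be holomorphic, let \(Z\) be a non-degenerate critical manifold of \(f\), and let \(p\in Z\).*

*(a) If critical points of \(f+sg\) tend to \(p\) as \(s\to0\), \(s\ne0\), then \(p\) is critical for \(g|_Z\).*

*(b) If \(p\) is a non-degenerate critical point of \(g|_Z\), then for small \(s\neq0\) the function \(f+sg\) has exactly one critical point in a fixed neighbourhood of \(p\). This point is non-degenerate and tends to \(p\). It is real if \(f,g,p,s\) are real.*

*Proof.* Take coordinates \((u,v)\) with \(Z=\{v=0\}\). The equation \(f_v+sg_v=0\) has a unique local solution \(v(u,s)=O(s)\). Along it,
\[
f+sg=\mathrm{const}+s\tilde g(u,s),\qquad \tilde g(u,0)=g(u,0),
\]
with \(\tilde g\) holomorphic. For \(s\ne0\), the critical points of \(f+sg\) correspond to those of \(\tilde g(\cdot,s)\), and the correspondence preserves non-degeneracy. Continuity gives (a), and the implicit function theorem gives (b). Reality follows from uniqueness. □

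## 3. Critical manifolds and upper bounds

Fix \(0<b<4\) and let \(\Pi_0\) be the function (2) for the data \((\mathrm{Id},3I,bI)\). Its critical set is
\[
Z=\{T\in\mathrm{Sym}\mid T^3+3T^2=bI\}.
\]
The cubic \(t^3+3t^2=b\) has real roots \(t_1>0>t_2>t_3\). Each \(T\in Z\) is diagonalizable with mutually orthogonal eigenspaces, so it is diagonalized by a complex orthogonal matrix. Thus \(Z\) is the disjoint union of the closed orthogonal orbits \(Z(n_1,n_2,n_3)\), where \(n_i\) is the multiplicity of \(t_i\).

The tangent space of any orthogonal orbit at \(T\) is \(\{[A,T]\mid A^T=-A\}\). Since \(\langle Y,[A,T]\rangle=\operatorname{tr}(A[T,Y])\),
\[
Y\in\mathrm{Sym}\text{ is normal to the orbit at }T\iff[T,Y]=0. \tag{3}
\]

We have \(\nabla\Pi_0(T)=\psi(T)\) with \(\psi(t)=t+3-b/t^2\). At a diagonal \(T\in Z\), the Hessian multiplies the \((i,j)\) entry by the divided difference of \(\psi\) at \(T_{ii},T_{jj}\). This is zero when \(T_{ii}\ne T_{jj}\), and is \(\psi'(T_{ii})\ne0\) otherwise. Hence every orbit in \(Z\) is a non-degenerate critical manifold of \(\Pi_0\).

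**THEOREM 1** (Upper bound theorem) *For almost every complex polynomial \(h\) of degree two on* Sym*, the number \(N_n\) equals the number of critical points of \(h|_Z\). Moreover, \(N_2\le15\) and \(N_3\le129\).*

*Proof.* Write \(\nabla h(T)=HT+H_0\). Then \(\Pi_0+sh\) is the function (2) for the data \((\mathrm{Id}+sH,\,3I+sH_0,\,bI)\). Almost every \(h\) has the following three properties.

(i) *For all small \(s\ne0\) there are exactly \(N_n\) solutions.* All invertible \(B\) are congruent over \(\mathbb C\). So there is a non-zero polynomial \(\Delta\) on materials such that \(\Delta\ne0\) implies exactly \(N_n\) solutions for \(B=bI\). It suffices that \(\Delta\ne0\) at \(s=1\).

(ii) *The critical points of \(h|_Z\) are non-degenerate, and hence finite in number.* This is Sard's theorem, applied to \(H_0\).

(iii) *No non-zero nilpotent \(T\in\mathrm{Sym}\) satisfies \([T,HT]=0\).* Similar complex symmetric matrices are orthogonally similar (Gantmacher 1959, Chapter XI). The non-zero nilpotent ones therefore form finitely many orbits \(O\), each a cone. For \(T\ne0\) the map \(H\mapsto HT\) is onto. By (3), the condition \([T,HT]=0\) then imposes \(\dim O\) independent linear conditions on \(H\). The lines in \(O\) form a family of dimension \(\dim O-1\), so a general \(H\) satisfies the condition for none of them.

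Let \(T_s\) be a solution with \(s\ne0\). From \(T_s+3I+s\nabla h(T_s)=bT_s^{-2}\) we obtain \([T_s,\nabla h(T_s)]=0\). If \(T_s\) were unbounded as \(s\to0\), a limit \(\hat T\ne0\) of \(T_s/|T_s|\) would satisfy
\[
\hat T^3=0,\qquad[\hat T,H\hat T]=0,
\]
contrary to (iii). The solutions therefore stay bounded and accumulate only on \(Z\). The first assertion now follows from (i), (ii) and Lemma 1.

Consider an orbit with multiplicities \(n-1\) and \(1\). Its points are
\[
T=t_iI+(t_j-t_i)\,v\otimes v,\qquad v\cdot v=1, \tag{4}
\]
with \(v\) determined up to sign. On this orbit \(h\) agrees with a quartic form \(Q(v)\). After adding a multiple of \((v\cdot v)^2\), we may assume that no critical value is zero. A critical point satisfies \(\nabla Q(v)=4Q(v)v\). By (ii), it gives two isolated solutions \(w=\pm v/\sqrt{4Q(v)}\) of the cubic system \(\nabla Q(w)=w\). The origin is a further isolated solution. By Bézout's theorem the orbit carries at most \((3^n-1)/2\) critical points.

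For \(n=2\), the set \(Z\) consists of three points and three orbits (4). Hence \(N_2\le3+3\cdot4=15\).

For \(n=3\), it consists of three points, six orbits (4), and \(Z(1,1,1)\). The critical points on the last orbit solve six equations in six unknowns. Three prescribe \(\operatorname{tr}T\), \(\operatorname{tr}T^2\) and \(\operatorname{tr}T^3\), and the other three are the quadratic equations \([T,\nabla h(T)]=0\). There are at most \(1\cdot2\cdot3\cdot2^3=48\) such points. Thus
\[
N_3\le3+6\cdot13+48=129. \qquad\square
\]

## 4. Real solutions

The bounds are attained by the material
\[
S_sT=T+s\operatorname{diag}T,\qquad C_0=\tfrac12I, \tag{5}
\]
which is elastic for \(s>-1\) and has cubic symmetry.

**THEOREM 2** (Reality theorem) *For every sufficiently small real \(s\ne0\), the material (5) has the following properties.*

*(a) If \(n=2\), there is a non-empty open set of positive definite \(B\) for which (1) has exactly 15 solutions, all real and simple.*

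*(b) If \(n=3\), there is a non-empty open set of positive definite \(B\) for which (1) has exactly 129 solutions, all real and simple. The numbers with \(0,1,2,3\) negative eigenvalues are \(1,26,74,28\), respectively.*

*(c) If \(n=3\), there is a positive definite \(B\) with 129 simple solutions, exactly 127 of them real.*

*In particular, \(N_2=15\) and \(N_3=129\).*

*Proof.* A matrix \(T\) solves the problem \((S,3I,B)\) if and only if \(T/6\) solves \((S,\frac12I,B/216)\). We may therefore take \(C_0=3I\). For \(B=bI+s\delta B_1\), the function (2) is
\[
\Pi_0+s\Big(\tfrac12\sum_iT_{ii}^2+\delta g\Big),\qquad g=\langle B_1,T^{-1}\rangle .
\]
Put \(U=T+I\) and \(b=2+\beta\), with \(0<\beta<2\). On \(Z\) we have \(U^3-3U=\beta I\). On each orbit, \(\sum T_{ii}^2\) differs by a constant from
\[
f=\sum_iU_{ii}^2 .
\]

*Step 1: the orbits (4).* Here \(f=\mathrm{const}+(t_j-t_i)^2\sum v_k^4\). The function \(\sum v_k^4\) is critical at each real unit vector whose non-zero coordinates have equal absolute value. Up to sign there are \((3^n-1)/2\) such vectors. If \(r\) coordinates are non-zero, the Hessian on the sphere has eigenvalue \(8/r\) in tangent directions supported on those coordinates, and \(-4/r\) in the other coordinate directions. All these points are therefore non-degenerate. For \(n=2\), Lemma 1 with \(\delta=0\) already gives 15 real simple solutions.

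*Step 2: 24 isolated critical points on \(Z(1,1,1)\).* Let \(n=3\), and let \(u_1,u_2,u_3\) be the roots of \(u^3-3u=\beta\), in any order. They are real, distinct and non-zero, and their sum is zero. By (3), \(U\) is critical for \(f\) when it commutes with \(D=\operatorname{diag}U\).

At a real critical point, take a common orthonormal eigenbasis of \(U\) and \(D\), and let \(d_i\) be the eigenvalues of \(D\). For skew \(A\) with entries \(A_{ij}\) in this basis, the second-order term of \(f(e^AUe^{-A})\) is
\[
|\operatorname{diag}[A,U]|^2-2\sum_{i<j}(d_i-d_j)(u_i-u_j)A_{ij}^2, \tag{6}
\]
where diag still refers to the original basis.

At the six diagonal matrices in the orbit, the first term vanishes and \(d_i=u_i\). These points are non-degenerate. There are 18 further critical points, obtained from
\[
U=\begin{pmatrix}-u_3/2&\pm(u_1-u_2)/2&0\\ \pm(u_1-u_2)/2&-u_3/2&0\\0&0&u_3\end{pmatrix}
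\]
by choosing the distinguished axis, the root \(u_3\) and the sign. At these points (6) is
\[
2(u_1-u_2)^2A_{12}^2+3u_3\big[(u_1-u_3)A_{13}^2+(u_2-u_3)A_{23}^2\big],
\]
which is again non-degenerate.

*Step 3: a critical curve.* The function \(f\) is also critical on the set \(K\) where \(\operatorname{diag}U=0\). With \(x=U_{23}\), \(y=U_{13}\), \(z=U_{12}\), this is the curve
\[
K:\qquad x^2+y^2+z^2=3,\qquad 2xyz=\beta .
\]
The gradients of these two equations can be dependent only if \(x^2=y^2=z^2=1\), which would give \(|\beta|=2\). Hence, along \(K\), diag is a submersion from the orbit to the trace-free diagonal matrices. It follows that \(K\) is a non-degenerate critical manifold of \(f\).

On \(Z\) we have \(bT^{-1}=U^2+U-2I\). On \(K\) the entries of this matrix are
\[
1-x^2,\quad1-y^2,\quad1-z^2,\quad x+yz,\quad y+zx,\quad z+xy .
\]
We can thus choose a real \(B_1\) such that, on \(K\) and up to a constant,
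\[
g=x^2+2y^2+3z^2+\varepsilon\big[l(x+yz)+y+zx\big],\qquad l\in\{1,2\}.
\]

For \(\beta=0\) the equations of \(K\) describe three great circles, which cross at six nodes. Write \(\rho=\pm\sqrt3\) for the non-zero coordinate of a node. The derivatives of \(g\) along the two circles through each node are as follows.

| node | derivatives divided by \(\varepsilon\) | \(\rho\) times their product |
|---|---|---|
| \((\rho,0,0)\) | \(1,\ \rho\) | \(3\) |
| \((0,\rho,0)\) | \(l,\ l\rho\) | \(3l^2\) |
| \((0,0,\rho)\) | \(l+\rho,\ 1+l\rho\) | \(3(l^2+1)+4l\rho\) |

For \(\varepsilon=0\), the function \(g\) has four real non-degenerate critical points on each circle. Fix \(\varepsilon>0\) so small that these persist. By the table, none of them is then a node. They give 12 real non-degenerate critical points of \(g|_K\) for small \(\beta\).

Near the node \((0,0,\rho)\), use the coordinates \(\xi=x\), \(\eta=2yz\) on the sphere, and similarly at the other nodes. Then \(K\) is \(\xi\eta=\beta\), and
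\[
g=\mathrm{const}+a\xi+c\eta+O(|\xi|^2+|\eta|^2),
\]
where \(ac\) has the sign of the last column of the table. The critical point equation \(\xi g_\xi=\eta g_\eta\) defines a smooth curve through the origin, on which
\[
\xi\eta=(a/c)\xi^2+O(\xi^3).
\]
For small \(\beta>0\), this curve meets \(K\) transversally at two points near the node. These are non-degenerate critical points. They are real if \(ac>0\) and non-real if \(ac<0\).

For \(l=2\) all six signs are positive, because \(15>8\sqrt3\). For \(l=1\) exactly one is negative, because \(6<4\sqrt3\). We have therefore found 24 non-degenerate critical points of \(g|_K\). All are real if \(l=2\), and exactly 22 are real if \(l=1\).

*Step 4: conclusion.* Fix such a \(\beta\), and then a small \(\delta>0\). By Lemma 1, the function \(\frac12f+\delta g\) has at least
\[
3+6\cdot13+(6+18+24)=129
\]
non-degenerate critical points on \(Z\). A second application of Lemma 1 gives 129 simple solutions for every small \(s\ne0\). All are real if \(l=2\), and exactly 127 are real if \(l=1\).

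These solutions persist under small real changes of \(B\). The general fibre of \(\Phi\) is finite, so for general \(B\) Theorem 1 shows that there are no others. The same applies when \(n=2\).

Each real solution has the signature of the orbit from which it arises. The point \(t_1I\) gives the positive definite solution. The orbits \(Z(2,1,0)\) and \(Z(2,0,1)\) give 26 solutions with one negative eigenvalue. The orbits \(Z(1,2,0)\), \(Z(1,0,2)\) and \(Z(1,1,1)\) give \(26+48=74\) with two. The remaining 28 are negative definite. □

The isotropic bound in dimension \(n\) is \(3^n\). For anisotropic materials the exponent is quadratic in \(n\).

**THEOREM 3** (Growth theorem) *Let \(n\ge2\) and \(k=\lfloor(n+1)/3\rfloor\). Equation (1) never has more than \(3^{n(n+1)/2}\) isolated solutions. For some elastic material and some positive definite \(B\), it has at least \(3^{k(k+1)/2}\) real, simple, negative definite solutions.*

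*Proof.* The upper bound is Bézout's theorem.

On \(Z(0,k,n-k)\), write \(T=t_3I+(t_2-t_3)P\), where
\[
P=P^2=\begin{pmatrix}I_k-R&X\\X^T&*\end{pmatrix}.
\]
The blocks \(R\) and \(X\) are affine functions of \(T\). Near the projection onto the first \(k\) coordinates, \(X\) is a chart, and \(R-R^2=XX^T\) gives \(R=XX^T+O(|X|^4)\).

We use convex exponents, as in Viro's patchworking. For \(\lambda,\varepsilon>0\), let \(\mathcal L\) be the linear space of matrices \(X\) with
\[
X_{i,\,i+j-1}=\lambda\varepsilon^{(i-j)^2}x_{ij},\qquad x_{ij}=x_{ji},\quad 1\le i,j\le k,
\]
and all other entries zero. There is room for these entries because \(2k-1\le n-k\). On \(\mathcal L\),
\[
(XX^T)_{ij}=\lambda^2\varepsilon^{2(i-j)^2}\sum_r\varepsilon^{2r^2}x_{i,j+r}\,x_{j,i+r},
\]
where the sum is over the integers \(r\) for which the indices are in range. Define the real quadratic polynomial
\[
g(T)=\sum_{i\le j}\big(\lambda^{-2}\varepsilon^{-2(i-j)^2}R_{ij}-1\big)^2 .
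\]
Choose first \(\varepsilon\) and then \(\lambda\) small. On \(|x_{ij}|\le2\), the function \(g|_{\mathcal L}\) is then as close as we wish in \(C^2\) to \(\sum_{i\le j}(x_{ij}^2-1)^2\). It therefore has at least \(3^{k(k+1)/2}\) real non-degenerate critical points.

Let \(f\) be the squared distance from \(X\) to \(\mathcal L\). It is a real quadratic polynomial in \(T\), and in the chart it has \(\mathcal L\) as a non-degenerate critical manifold. Apply Lemma 1 to \(f+\delta g\) on the orbit, and then to \(\Pi_0+s(f+\delta g)\). For small real \(s\ne0\) the resulting material is elastic. The solutions obtained have eigenvalues near \(t_2\) and \(t_3\), so they are negative definite. □

## 5. Closed-form solutions

**Definition 2** The *Galois group* of a dominant map between irreducible varieties of equal dimension is the Galois group of the normal closure of the extension of function fields. The Galois group of a material is that of its map \(\Phi\), when \(\Phi\) is dominant.

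This group is the monodromy group of a general fibre (Harris 1979), and it is transitive.

For an elastic material, the entries of \(T_+\) generate over \(\mathbb C(B)\) a copy of the field \(\mathbb C(T)\). Hence \(T_+\) is expressible by radicals in \(B\), with arbitrary complex constants, if and only if the group is solvable.

Nothing is gained by using \(\tau\) in place of \(B\). Indeed, write \(\tau=QR\), where \(R\) is the triangular factor in \(R^TR=2B\) and \(Q\) is the Cayley transform of a skew matrix. Then \(\mathbb C(\tau)\) lies in a field obtained from \(\mathbb C(B)\) by adjoining square roots and then indeterminates. Neither operation makes a non-solvable group solvable.

We need two theorems of Galois (see Dixon & Mortimer 1996).

(G1) In a solvable transitive group of prime degree, only the identity fixes two points.

(G2) A solvable primitive group of degree nine is a group of affine maps of the plane over \(\mathbb F_3\).

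We also need the following standard facts.

**Lemma 2** *Let \(\Psi:\mathbb C^r\to\mathbb C^r\) be a dominant polynomial map with Galois group \(G\).*

*(a) Suppose that an irreducible subvariety \(X\) contains a point which is isolated in its fibre. Then the Galois group of \(X\to\overline{\Psi(X)}\) is a quotient of a subgroup of \(G\).*

*(b) Let \(Y\) be an irreducible hypersurface. Let the components of its pull-back which dominate \(Y\) have multiplicities \(e_i\) and degrees \(d_i\) over \(Y\). If \(\Psi\) is proper over a neighbourhood of a general point of \(Y\), then \(\sum e_id_i=\deg\Psi\). Whenever this equality holds, a small loop around \(Y\) acts with \(d_i\) cycles of length \(e_i\) for each \(i\). The same holds for dominant rational self-maps of projective space.*

*Proof.* By Zariski's main theorem, the points isolated in their fibres form an open subset of the normalization of the target in the function field of the source. Choose a prime of the normal closure above \(X\). Its residue field contains \(\mathbb C(X)\) and is Galois over the function field of \(\overline{\Psi(X)}\). Its group is the decomposition group modulo the inertia group (Lang 2002, Chapter VII, §2). This proves (a).

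For (b), near a general point of the \(i\)th component the map has the form \((z_1,z')\mapsto(z_1^{e_i},z')\). Properness ensures that these local models account for all sheets. □

The main step is the plane case.

**Proposition 1** *If \(n=2\) and an elastic material has a solvable Galois group, then \(ST=kC_0TC_0\) for some \(k>0\).*

*Proof.* The conclusion is invariant under congruence. Consider the positive definite binary quartic
\[
q(v)=\langle v\otimes v,S(v\otimes v)\rangle .
\]

*Case 1: \(q\) has four distinct complex roots.* The map \((T,\theta)\mapsto(T(ST+\theta C_0)T,\theta)\) has the same group as \(\Phi\), as the substitution \(T=\theta T'\), \(B=\theta^3B'\) shows. The hyperplane \(\theta=0\) contains a simple solution, namely \(T_+\) for the data \((S,0,I)\). By Lemma 2(a), the map \(\Phi_0(T)=T(ST)T\) has a solvable group.

The group of the induced rational map \(\mathbb P^2\dashrightarrow\mathbb P^2\) is a quotient of that group, because \(\mathbb C(B)\) is purely transcendental over the function field of \(\mathbb P^2\). We show that this quotient is not solvable.

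Since \(S\) is invertible, a non-zero \(T\) with \(\Phi_0(T)=0\) has rank one. Also
\[
\Phi_0(v\otimes v)=q(v)\,v\otimes v. \tag{7}
\]
So there are four base points, given by the roots of \(q\). At each of them the vector \(c=S(v\otimes v)v=\frac14\nabla q(v)\) is non-zero, and
\[
D\Phi_0[A]=Ac\otimes v+v\otimes Ac+\big(v\cdot(SA)v\big)\,v\otimes v .
\]
The image of this differential contains \(v\otimes v\), by (7). It also contains an independent matrix, obtained by taking \(Ac\) not parallel to \(v\). The base points are therefore simple, and the rational map has degree \(3^2-4=5\).

The conic \(\det B=0\) pulls back to \((\det T)^2\det(ST)=0\). By (7), the conic \(\det T=0\) maps to it with degree one. The conic \(\det(ST)=0\) contains no base point, because a singular symmetric \(2\times2\) matrix \(C\) with \(v\cdot Cv=0\) has \(Cv=0\). It therefore maps with degree \(2\cdot3/2=3\). Since \(2\cdot1+3=5\), Lemma 2(b) gives a transposition. This contradicts (G1).

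Thus \(q\) has a multiple root. Being real and positive definite, it is the square of a positive definite quadratic form. A quadratic form on Sym is determined by its values on rank-one matrices up to a multiple of \(\det T\). After a real congruence and a scaling we therefore have
\[
ST=T-\kappa(\operatorname{tr}T)I,\qquad\kappa<\tfrac12 . \tag{8}
\]

*Case 2: (8) holds and \(C_0\) is not scalar.* We first prove properness over a general point of \(\det B=0\). Apply the congruence whose columns are \((1,\pm i)/\sqrt2\). Then
\[
T=\begin{pmatrix}x&y\\y&z\end{pmatrix},\qquad C:=ST+C_0=\begin{pmatrix}z+d&ay+c\\ay+c&x+\bar d\end{pmatrix},
\]
with constants \(a=1-2\kappa>0\), \(c\) and \(d\ne0\).

Suppose that \(T\to\infty\) along a sequence, while \(\Phi(T)\to B\) with \(B_{11}B_{22}\ne0\). A limit of \(T/|T|\) is a zero of \(\Phi_0\), hence a multiple of \(e_1\otimes e_1\) or \(e_2\otimes e_2\). By symmetry we may assume that \(x\to\infty\) and \(\eta=y/x\to0\).

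Put \(w=(1,\eta)\) and write \(T=x\,w\otimes w+\zeta\,e_2\otimes e_2\). In the basis \((w,e_2)\), the entries of \(\Phi(T)\) are
\[
x^2\,w\cdot Cw,\qquad x\zeta\,w\cdot Ce_2,\qquad\zeta^2(x+\bar d).
\]
They converge, the last to \(B_{22}\ne0\). Hence \(\zeta\to0\) and \(x\zeta\to\infty\). It follows that both \(w\cdot Cw\) and \(w\cdot Ce_2\) tend to zero.

Now \(w\cdot Ce_2=(a+1)y+c+\eta\bar d\), so \(y\) is bounded and \(z=\zeta+y\eta\to0\). But then
\[
w\cdot Cw=z+d+2\eta(ay+c)+\eta y+\eta^2\bar d\to d\ne0 .
\]
This contradiction proves properness.

Return to the real coordinates of (8). The pull-back of \(\det B=0\) consists of two distinct irreducible cones: \(\det T=0\) with multiplicity two, and \(\det C=0\) with multiplicity one. We count their points over a general \(B=v\otimes v\).

On the first cone, \(T=t\,v\otimes v\) with \(q(v)t^3+(v\cdot C_0v)t^2=1\). This gives three points.

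On the second, \(C=u\otimes u\), and the sign of \(u\) can be fixed so that \(Tu=v\). By (8) this equation reads
\[
\big(\alpha(u\cdot u)I-S^{-1}C_0\big)u=v,\qquad\alpha=\frac{1-\kappa}{1-2\kappa}.
\]
The matrix \(S^{-1}C_0\) has distinct eigenvalues \(m_1,m_2\). In its eigenbasis \(u_i=v_i/(\lambda-m_i)\), where \(\lambda=\alpha\,u\cdot u\) solves
\[
\lambda(\lambda-m_1)^2(\lambda-m_2)^2=\alpha\big[v_1^2(\lambda-m_2)^2+v_2^2(\lambda-m_1)^2\big].
\]
For general \(v\) the two sides are coprime, and after a general scaling of \(v\) the five roots are distinct. This gives five points.

By Lemma 2(b), \(\Phi\) has degree \(2\cdot3+5=11\), and its group contains an involution with five fixed points. This contradicts (G1).

*Case 3: (8) holds, \(C_0\) is scalar and \(\kappa\ne0\).* The diagonal matrices contain a simple solution, namely the scalar matrix \(T_+\) for \(B=I\). By Lemma 2(a), the restriction of \(\Phi\) to them has a solvable group \(G\). After scaling, this restriction is
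\[
b_1=x^2(x+ey+1),\qquad b_2=y^2(y+ex+1), \tag{9}
\]
where \(e=-\kappa/(1-\kappa)\) satisfies \(0<|e|<1\). The leading forms have no common non-zero root, so (9) is a proper map of degree nine.

We claim that \(G\) is primitive. Over the line \(b_1=1\),
\[
y=(x^{-2}-1-x)/e,\qquad b_2=R(x):=y^3+y^2+exy^2 .
\]
The function \(R\) has a pole of order six at \(0\) and a pole of order three at \(\infty\). It thus has degree nine, and its monodromy group is a subgroup of \(G\). If that subgroup were imprimitive, Lüroth's theorem would give \(R=g\circ h\) with rational functions \(g,h\) of degree three. The function \(g\) would have one or two poles.

If \(g\) has two poles, then \(h\) is totally ramified at \(0\) and \(\infty\), and \(R\) is a function of \(x^3\). But the coefficient of \(x^{-4}\) in \(R\) is \((e-3)/e^3\ne0\).

If \(g\) has one pole, we may take it to be a polynomial \(g_3h^3+g_2h^2+g_1h+g_0\) and normalize
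\[
h=y+\gamma_1x^{-1}+\gamma_2x .
\]
The coefficients of \(x^{-6},x^{-5},x^{-4},x^{-3}\) give in turn
\[
g_3=1,\qquad\gamma_1=0,\qquad g_2=1,\qquad\gamma_2=e/3 .
\]
The coefficient of \(x^3\) then gives \((e^2/3-1)^3=e^2-1\), that is, \(e^4(e^2-9)=0\). This is impossible, and the claim follows.

Over \(b_1=0\) lie the line \(x=0\), with multiplicity two, and the line \(x+ey+1=0\), with multiplicity one. On them, (9) becomes
\[
y^2(y+1)=b_2\qquad\text{and}\qquad y^2\big((1-e^2)y+1-e\big)=b_2 .
\]
Up to constant factors, the discriminants of these cubics are
\[
b_2\Big(b_2-\frac4{27}\Big)\qquad\text{and}\qquad b_2\Big(b_2-\frac{4(1-e)}{27(1+e)^2}\Big).
\]
Their non-zero roots differ, since \(e(e+3)\ne0\). The two splitting fields over \(\mathbb C(b_2)\) thus have group \(\mathfrak S_3\) and different quadratic subfields. Their compositum has degree 36.

The inertia group over \(b_1=0\) has order two and fixes exactly three sheets. The decomposition group therefore has order at least \(2\cdot36=72\). It normalizes the inertia group, so it preserves that set of three sheets.

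In the affine group of \(\mathbb F_3^2\), however, the stabilizer of a three-point set has order 36 for a line and 6 otherwise. This contradicts (G2).

Only the case \(\kappa=0\) with scalar \(C_0\) remains, and this is the assertion. □

**THEOREM 4** (Closed-form solution theorem) *Let \(n\ge2\) and let \((S,C_0)\) be an elastic material. The solution \(T_+\) is expressible by radicals in the entries of \(\tau\) if and only if \(n\le4\) and*
\[
ST=kC_0TC_0\quad\forall T\in\mathrm{Sym} \tag{10}
\]
*for some \(k>0\).*

*Proof.* By a real congruence we may take \(C_0=I\). Suppose that the Galois group is solvable.

On block matrices \(T=T'\oplus0\), with \(T'\) of size \(n-1\), we have \(\Phi(T)=\Phi'(T')\oplus0\). Here \(\Phi'\) belongs to the elastic material obtained by restricting the form \(\langle T,ST\rangle\). For general \(T'\), the matrices \(\Phi'(T')\) and \(ST+I\) and the differential \(D\Phi'(T')\) are all invertible.

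Such a \(T\) is isolated in its fibre. Indeed, let \(\tilde T\) be a nearby point of the fibre. It is singular, because \(\Phi(\tilde T)\) is singular and \(S\tilde T+I\) is not. Its kernel lies in \(\ker\Phi(T)=\mathbb Ce_n\), so it has the same block form. It then equals \(T\), because \(D\Phi'(T')\) is invertible.

By Lemma 2(a), the group of \(\Phi'\) is solvable. Rotating the axes and repeating, we find that the restriction to every real two-dimensional plane has a solvable group.

By Proposition 1, for each such plane there is a \(k>0\) with \(\langle T,ST\rangle=k\operatorname{tr}T^2\) whenever the range of \(T\) lies in the plane. This \(k\) equals \(\langle v\otimes v,S(v\otimes v)\rangle\) for every unit vector \(v\) of the plane. Any two unit vectors lie in a common plane, so \(k\) is the same for all planes. Polarization gives
\[
\langle v\otimes v,S(w\otimes w)\rangle=k(v\cdot w)^2
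\]
for all real \(v,w\). Hence \(S=k\,\mathrm{Id}\), which is (10).

Now assume (10), so that the equation is \(kT^3+T^2=B\). Let a general \(B\) have eigenvalues \(b_i\) and spectral projections \(P_i\). The solutions are \(\sum y_iP_i\) with \(ky_i^3+y_i^2=b_i\). For \(n\le4\), these are expressible by radicals.

For any \(n\), two solutions differing only in \(y_i\) have a difference \(E\) proportional to \(P_i\). The normal closure therefore contains each \(b_i=\operatorname{tr}(BE)/\operatorname{tr}E\). The characteristic polynomial of \(B\) has group \(\mathfrak S_n\), because the symmetric matrices with an ordered simple spectrum form an irreducible variety, the image of an open subset of \(SO_n(\mathbb C)\times\mathbb C^n\). For \(n\ge5\) this group is not solvable. □

An algebraic function representable by quadratures has a solvable monodromy group (Khovanskii 2014). Theorem 4 is therefore unchanged if exponentials, logarithms, trigonometric functions and indefinite integrals are admitted in the formula.

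**THEOREM 5** (Galois group theorem) *For \(n=3\), the Galois group of a general material is \(\mathfrak S_{129}\). In particular, this holds for an open dense set of elastic materials.*

*Proof.* Let \(\Gamma\) be the monodromy group of the 129 solutions when the material and \(B\) both vary.

For \(T\ne T'\), the linear map \((S,C_0)\mapsto(ST+C_0,\,ST'+C_0)\) is onto \(\mathrm{Sym}^2\). So the data together with an ordered pair of distinct solutions form an affine bundle over the set of invertible triples \((B,T,T')\) with \(T\ne T'\). This bundle is irreducible. Hence \(\Gamma\) is doubly transitive.

Let \(\mathbb K\) be the algebraic closure of the function field of the space of materials. The Galois group over \(\mathbb K(B)\) is a normal subgroup \(\Gamma_0\) of \(\Gamma\). By generic specialization (the Bertini–Noether theorem), \(\Gamma_0\) is the group of a general material.

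Fix a material (5) to which Theorem 2 applies. Every nearby real material has two real values of \(B\) with 129 simple solutions, of which respectively 129 and 127 are real. Join these two values by a complex path along which there remain 129 simple solutions, and return along the conjugate path. Conjugation acts trivially on the first fibre and as a transposition on the second. The monodromy of this loop is therefore a transposition.

These real materials form a Zariski dense set, so \(\Gamma_0\) contains a transposition. By normality and double transitivity it contains every transposition. □

## 6. Applications in finite deformation theory

Let a homogeneous body of elastic material occupy a smooth bounded domain \(\Omega\subset\mathbb R^3\) with outer normal \(\nu\).

**Problem 2** For a constant matrix \(\tau\) with \(\det\tau>0\), find \(\phi\) such that
\[
\operatorname{div}DW(\nabla\phi)=0\ \text{ in }\Omega,\qquad DW(\nabla\phi)\,\nu=\tau\nu\ \text{ on }\partial\Omega .
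\]

The total potential is \(P(\phi)=\int_\Omega[W(\nabla\phi)-\operatorname{tr}(\tau^T\nabla\phi)]\,dx\). The linear map \(\phi=Fx\) solves Problem 2 exactly when \(DW(F)=\tau\). Since \(DW(F)=FT\) with \(T=S^{-1}(\frac12F^TF-C_0)\), the formula \(F=\tau T^{-1}\) is a bijection between the real solutions of (1) and these homogeneous equilibria.

For \(F_+=\tau T_+^{-1}\), convexity of the energy in the strain gives the gap function inequality of Gao & Strang (1989):
\[
P(\phi)-P(F_+x)\ge\tfrac12\int_\Omega\operatorname{tr}\big[(\nabla\phi-F_+)T_+(\nabla\phi-F_+)^T\big]\,dx .
\]
Thus \(F_+x\) is the global minimizer, unique up to translation. The matrices \(F_+\) and \(T_+\) determine each other rationally over \(\mathbb C(\tau)\). Theorems 1, 2 and 4 now give the following result.

**Corollary 1** *Let \(C_0=\frac12I\), and identify deformations that differ by a translation.*

*(a) For each elastic material and general \(\tau\), Problem 2 has at most 129 homogeneous solutions.*

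*(b) For the crystal (5) with small \(s\ne0\), it has exactly 129 on a non-empty open set of loads. Of these, 75 preserve orientation.*

*(c) The global minimizer is expressible by radicals in \(\tau\) if and only if the material is isotropic with zero Poisson ratio.*

*Proof.* For (a), the general fibre of \(\Phi\) is finite. For (b), \(\det F>0\) exactly when \(T\) has zero or two negative eigenvalues, which gives \(1+74\) solutions. Part (c) is Theorem 4. □

## 7. Concluding remarks

The sign criteria of triality theory concern definite solutions of (1). In Theorem 2(b), 100 of the 129 solutions are indefinite. There are also 28 negative definite solutions, against the eight found in the isotropic theory. We make no claim about the stability of any solution other than \(T_+\).

For a non-constant \(\tau\), our counts apply at each material point, and the compatibility of \(\tau T^{-1}\) is a further condition. For \(n\ge4\) we have not determined \(N_n\) exactly, nor whether all \(N_n\) solutions can be real.
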